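\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\eps}{\varepsilon}

\title{Online Learning in Distributionally Robust Markov Games:\\
Counterexamples and a Short Proof of a Corrected Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Atia and Wang state a $\sqrt K$ regret bound for online learning in
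general-sum distributionally robust Markov games with general function
approximation. We show that their theorem is false as stated, and we give a
short proof of a corrected version. Their algorithm has linear regret on a
three-state instance that satisfies all of their hypotheses. Two further
examples show that no algorithm attains their dependence on the size of the
function classes or on the dual approximation error. We then replace their
payoff by an optimistic one, in which the dual function is chosen according to
the sign of the error being tested. Under their three assumptions and with an
exact dual class, each agent's regret is $\cO(B\sqrt{dHK\iota}+Hd)$. Here $d$
is the robust decoupling coefficient, $B$ bounds the values and dual losses,
$H$ is the horizon, and $\iota$ is the logarithmic size of the classes. The
proof has one lemma and uses no coverage condition.
\end{abstract}

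\section{Introduction}

In a distributionally robust Markov game (DRMG), each agent values a joint
policy by its worst return over a set of transition kernels. An online learner
sees trajectories only from the nominal kernel at the center of these sets.
Ghosh, Atia and Wang \cite{GAW} study this problem with a value class $\cF$ and
a dual class $\cG$. Their main theorem \cite[Theorem 1]{GAW} asserts that, with
probability at least $1-\delta$, their algorithm RoMEX-$\phi$ satisfies
\begin{equation}\label{eq:claim}
\Reg(K)=\cO\bigl(d\sqrt K+Hd+HB^2\sqrt{K\iota}+\eps\bigr),
\qquad \iota=\log\frac{|\cF||\cG||\Pi|KHm}{\delta}.
\end{equation}
Here $K$ is the number of episodes, $m$ the number of agents, $\Pi$ the class
of pure joint policies, $d$ the largest robust decoupling coefficient of an
agent, and $\eps$ the approximation error of $\cG$. Their argument passes
through seven lemmas. The last of these assumes a coverage bound and a
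``dual-switch stability event,'' and neither is a hypothesis of the theorem.
This raises a question:

\begin{center}
\textbf{\textit{What regret do the stated hypotheses give, and how simply can
it be proved?}}
\end{center}

We do not prove \eqref{eq:claim}, because it is false. We prove the following
instead.

\medskip\noindent
\textbf{The algorithm and the bound must both change.}
RoMEX-$\phi$ can have regret at least $(K-1)/4$ with probability at least $1/2$
when $d=1$ and $\eps=0$ (Proposition~\ref{prop:greedy}). For any learner, the
regret can be of order $\sqrt{dK\iota}/\log K$, which exceeds \eqref{eq:claim}
(Proposition~\ref{prop:product}). For any learner, a constant $\eps$ can cause
linear regret (Proposition~\ref{prop:dual}).

\medskip\noindent
\textbf{A corrected theorem under the same assumptions.}
After a change of payoff, each agent's regret is
\[
\cO\bigl(B\sqrt{dHK\iota}+Hd+K\sqrt{dHB\eps}\bigr)
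\]
for Nash, coarse correlated and correlated equilibria, and for every
$\phi$-divergence (Theorem~\ref{thm:main}). If the worst agent is selected
anew in each episode, as in the definition of $\Reg$ in \cite{GAW}, our bound
has the sum of the agents' coefficients in place of their maximum.

\medskip\noindent
\textbf{A proof with one lemma.}
Every dual function \emph{underestimates} the robust Bellman backup, so the
bias of a dual target has a known sign. We minimize over the dual function
where a candidate lies above a comparator, and maximize where it lies below.
The bias then has the right sign in both directions of the analysis, and the
ordinary least-squares argument applies. There is no need to estimate a dual
minimizer, to compare two such minimizers, or to change measure to a worst-case
occupancy. Appendices~\ref{app:lemma} and~\ref{app:thm} contain the whole proof.

\section{Related Work}

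\textbf{Non-robust learning with function approximation.}
Our outer argument is that of MAMEX, due to Xiong, Liu, Wang and Yang
\cite{MAMEX}, which builds on \cite{MEX,Dann}. The optimistic penalized payoff,
the normal-form game over pure policies and the decoupling coefficient all come
from that line of work. Centering a squared Bellman loss by its best in-class
value goes back to \cite{ASM} and is used for exploration in \cite{GOLF}. The
comparator in such a loss can be viewed as supplying a test function, as in
\cite{ZW}.

\textbf{Robust learning with function approximation.}
Learning the dual variable as a function of the state and action is due to
Panaganti et al.\ \cite{RFQI}. The online methods of \cite{GAW25,GAW,ZhouWei}
fit one dual minimizer and substitute it into the backup. For zero-sum games,
Zhou and Wei \cite{ZhouWei} obtain regret bounds under an occupancy-ratio
assumption, with a term linear in $K\eps$. Gai and Shi \cite{GaiShi} treat
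linear approximation. The ingredient we add is the sign-dependent choice of
dual function in \eqref{eq:disc}, which we have not seen elsewhere.

\textbf{Lower bounds.}
Our examples adapt known mechanisms. The failure of greedy least squares in
structured bandits is characterized in \cite{Greedy}.
Proposition~\ref{prop:product} combines the contextual bandit construction of
\cite{Agarwal} with a special case of the coverability argument of \cite{Xie}.
Proposition~\ref{prop:dual} uses the fact that a robust backup is not affine in
the nominal kernel. Wang \cite{Wang} uses the same fact to rule out unbiased
estimates from a single successor.

\section{Preliminaries and Problem Formulation}

There are $m$ agents, a finite state space, a finite joint action space, a
horizon $H$, rewards $r_{i,h}\in[0,1]$ and a nominal kernel $P^\star$. We write
$z=(s,a)$ for a state and a joint action. Let $\phi$ be convex on $[0,\infty)$
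with $\phi(1)=0$. The uncertainty set of agent $i$ at $(h,z)$ is
\[
\mathcal P_{i,h}(z)=\bigl\{P\ll P_h^\star(\cdot|z):\
\E_{P_h^\star(\cdot|z)}\,\phi\bigl(dP/dP_h^\star(\cdot|z)\bigr)\le\sigma_i\bigr\}.
\]

\textbf{Robust values.}
For a Markov joint policy $\pi$ and functions $f=(f_1,\dots,f_H)$ of $z$, with
$f_{H+1}=0$, put
\[
V_h^{\pi,f}(s)=\E_{a\sim\pi_h(\cdot|s)}f_h(s,a),\qquad
(\cT_{i,h}^\pi f_{h+1})(z)=r_{i,h}(z)+\inf_{P\in\mathcal P_{i,h}(z)}\E_P V_{h+1}^{\pi,f}.
\]
The robust action values satisfy $Q_{i,h}^\pi=\cT_{i,h}^\pi Q_{i,h+1}^\pi$
\cite{Iyengar}. The robust value is $V_i^\pi=V_1^{\pi,Q_i^\pi}\ge0$.

\textbf{Interaction.}
Let $\Pi=\prod_i\Pi_i$ be a finite class of Markov policies, called pure. The
class of all deterministic policies is one example. In episode $k$ the learner
sees $s_1^k$, chooses a distribution $p^k$ on $\Pi$, draws $\pi^k\sim p^k$, and
runs $\pi^k$ under $P^\star$. Let $\mu_h^k$ be the law of the stage-$h$ pair
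$z_h^k$ given $s_1^k$ and $\pi^k$.

\begin{defi}[Robust regret]\label{def:reg}
Let $\Psi_i$ be the set of all maps $\Pi_i\to\Pi_i$ for correlated equilibrium
(CE), and the set of constant maps for coarse correlated equilibrium (CCE) and
Nash equilibrium (NE). For NE, $p^k$ must be a product distribution. Put
\[
\Gap_{i,k}=\max_{\psi\in\Psi_i}\E_{\pi\sim p^k}
\bigl[V_i^{(\psi(\pi_i),\pi_{-i})}(s_1^k)-V_i^\pi(s_1^k)\bigr],
\]
\[
\Reg(K)=\sum_{k=1}^K\max_i\Gap_{i,k},\qquad
\Reg_{\rm ind}(K)=\max_i\sum_{k=1}^K\Gap_{i,k}.
\]
\end{defi}

Thus a mixture is valued by the average of the robust values of its pure
policies. This is the normal-form convention of \cite{MAMEX}. It is implicit in
\cite{GAW}, whose oracle returns mixtures and whose lemmas concern pure
policies. We make no claim about converting mixtures to Markov policies. The
regret defined in \cite{GAW} is $\Reg$, but its proof works with
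$\Reg_{\rm ind}$, using $\Reg\le\Reg_{\rm ind}$; in general only the reverse
inequality holds. We bound both.

\section{Function Approximation and Dual Targets}

Let $\cF_i=\prod_h\cF_{i,h}$ and $\cF=\prod_i\cF_i$ be finite classes of value
functions. Let $\cG=\prod_{i,h}\cG_{i,h}$ be a finite class of dual functions
$z\mapsto(\lambda,\nu)$.

\textbf{Dual targets.}
With $\phi^\star(x)=\sup_{t\ge0}\{tx-\phi(t)\}$, the dual loss is
\[
\ell_i(V;\lambda,\nu)=\lambda\sigma_i-\nu+\lambda\phi^\star\bigl((\nu-V)/\lambda\bigr),
\]
interpreted as a limit when $\lambda=0$. For fixed $(i,h,\pi,f)$, a dual
function $g$ has the target and bias
\[
y_g(z,s')=r_{i,h}(z)-\ell_i\bigl(V_{h+1}^{\pi,f}(s');g(z)\bigr),\qquad
\Delta_g(z)=(\cT_{i,h}^\pi f_{h+1})(z)-\E_{s'\sim P_h^\star(\cdot|z)}\,y_g(z,s').
\]
If $P\in\mathcal P_{i,h}(z)$ has density $t$, then
$\lambda\phi^\star((\nu-V)/\lambda)\ge t(\nu-V)-\lambda\phi(t)$. Taking nominal
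expectations gives $\E\,\ell_i\ge-\E_PV$. Hence
\begin{equation}\label{eq:weak}
\Delta_g(z)\ge0\qquad\text{for all }g\text{ and }z.
\end{equation}
This is the only fact about $\phi$ that the upper bound uses.

\begin{assu}[Completeness]\label{a:comp}
$\cT_{i,h}^\pi f_{h+1}\in\cF_{i,h}$ for all $i$, $h$, $\pi\in\Pi$ and $f\in\cF_i$.
\end{assu}

\begin{assu}[Dual approximation]\label{a:dual}
For all $i$, $h$, $\pi\in\Pi$, $f\in\cF_i$, and every mixture $\mu$ of
stage-$h$ nominal occupancies, $\min_{g\in\cG_{i,h}}\E_\mu\Delta_g\le\eps$.
\end{assu}

\begin{assu}[Boundedness]\label{a:bdd}
A constant $B\ge1$ bounds $|f_h|$ and $|\ell_i(V_{h+1}^{\pi,f}(s');g(z))|$ for
all $i$, $h$, $f\in\cF_i$, $g\in\cG_{i,h}$, $\pi\in\Pi$, $z$ and $s'$.
\end{assu}

These are Assumptions 1--3 of \cite{GAW} in the form in which they are used
there. We need completeness only for pure policies. By strong duality,
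$\E_\mu\Delta_g$ is their excess dual loss. They state Assumption~2 for the
occupancy of one Markov policy and apply it to mixtures in the proof of their
Lemma~1. For a fixed initial state the mixture form follows from theirs: the
mixture is the occupancy of a randomized Markov joint policy, which can be
continued by $\pi$ after stage $h$. The bound on $|f_h|$ is implicit in their
bound $\cO(B)$ on the empirical residual.

\textbf{A discrepancy with two dual functions.}
Fix $(i,h,\pi,f)$ and write $u=f_h$. Given a comparator $v\in\cF_{i,h}$ and
$g,g'\in\cG_{i,h}$, define for episode $j$
\[
Y_j=\begin{cases}
y_g(z_h^j,s_{h+1}^j)&\text{if }u(z_h^j)>v(z_h^j),\\
y_{g'}(z_h^j,s_{h+1}^j)&\text{otherwise},
\end{cases}
\qquad
X_j=\bigl(u(z_h^j)-Y_j\bigr)^2-\bigl(v(z_h^j)-Y_j\bigr)^2 .
\]
Our empirical discrepancy is
\begin{equation}\label{eq:disc}
\cK_i^k(f,\pi)=\sum_{h=1}^H\ \max_{v\in\cF_{i,h}}\ \min_{g\in\cG_{i,h}}\
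\max_{g'\in\cG_{i,h}}\ \sum_{j<k}X_j .
\end{equation}
It is nonnegative, since $v=u$ is allowed. It controls the training error
$\sum_{j<k}e_i^j(f,\pi)$, where
\[
e_i^j(f,\pi)=\sum_{h=1}^H\E_{\mu_h^j}\bigl[(f_h-\cT_{i,h}^\pi f_{h+1})^2\bigr].
\]
Fix $\delta\in(0,1/2]$, and set
\[
L=\log\frac{4mHK|\Pi||\cF|^2|\cG|^2}{\delta}\le4\iota,\qquad
\Gamma=H\,(72B^2L+4BK\eps).
\]

\begin{lem}[Discrepancy bounds]\label{lem:main}
Under Assumptions \ref{a:comp}--\ref{a:bdd}, with probability at least
$1-\delta/2$, for all $i$, $k\le K$, $\pi\in\Pi$ and $f\in\cF_i$,
\[
\textup{(a)}\quad \cK_i^k(f,\pi)\ge\frac12\sum_{j<k}e_i^j(f,\pi)-\Gamma,
\qquad\qquad
\textup{(b)}\quad \cK_i^k(Q_i^\pi,\pi)\le\Gamma .
\]
\end{lem}

The proof is in Appendix~\ref{app:lemma}. For $\eps=0$ the slack $\Gamma$ is
logarithmic in $K$. By comparison, \cite[Lemma 1]{GAW} bounds the error of a
fitted dual function by order $k^{-1/2}$ per sample. That estimate leaves a
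slack of order $\sqrt K$, with which the argument below would give only
$K^{3/4}$ regret.

\section{Optimistic Robust Multi-Agent Learning}

\begin{algorithm}[h]
\caption{MAMEX with the discrepancy \eqref{eq:disc}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\cF$, $\cG$, $\Pi$, $\beta>0$, and an NE, CCE or CE oracle.
\For{$k=1,\dots,K$}
\State Observe $s_1^k$. For each $i$ and $\pi\in\Pi$, compute
$U_i^k(\pi)=\max_{f\in\cF_i}\bigl\{V_1^{\pi,f}(s_1^k)-\beta\,\cK_i^k(f,\pi)\bigr\}$.
\State Let $p^k$ be the oracle's equilibrium of the game with strategy sets
$\Pi_i$ and payoffs $U_i^k$.
\State Draw $\pi^k\sim p^k$, run it under $P^\star$, and store the trajectory.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Difference from RoMEX-$\phi$.}
Algorithm~\ref{alg} has the same inputs and oracle as RoMEX-$\phi$, and differs
in its payoff. RoMEX-$\phi$ works backward in $h$. It picks $\hat g_h$ to
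minimize the empirical dual loss, and $\hat f_h$ to minimize the squared error
against the targets $y_{\hat g_h}$. Its payoff is $V_1^{\pi,\hat f}(s_1^k)$
minus $\beta$ times the excess of these squared errors over their in-class
minima. Since the penalty is evaluated only at the least-squares fit, it does
not favor unexplored policies. As in \cite{GAW}, the guarantees below are
statistical; we do not claim computational efficiency.

\section{Theoretical Guarantee}

\begin{defi}[Robust decoupling coefficient \cite{GAW,MAMEX}]\label{def:madc}
Fix a constant $c\ge1$. Let $d_i$ be the least number in $[1,\infty)$ such that
\begin{equation}\label{eq:madc}
\sum_{k=1}^K\bigl(V_1^{\pi^k,f^k}(s_1^k)-V_i^{\pi^k}(s_1^k)\bigr)
\le\frac1\alpha\sum_{k=1}^K\sum_{j<k}e_i^j(f^k,\pi^k)+(\alpha+cH)\,d_i
\end{equation}
for all $\alpha>0$, all sequences $(f^k,\pi^k)\in\cF_i\times\Pi$, and all
possible sequences of initial states. Put $d=\max_id_i$.
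\end{defi}

In \cite{MAMEX}, $c=6$. The definition in \cite{GAW} quantifies over all joint
policies and all $c>0$, although its examples take $c$ to be a constant. The
wider quantifiers can only increase $d_i$, so our upper bound covers them too.

\begin{thm}\label{thm:main}
Suppose Assumptions \ref{a:comp}--\ref{a:bdd} hold, and run
Algorithm~\ref{alg} with any $\beta>0$ and any of the three oracles. With
probability at least $1-\delta$, both $(R,D)=(\Reg_{\rm ind}(K),d)$ and
$(R,D)=(\Reg(K),\sum_id_i)$ satisfy
\begin{equation}\label{eq:main}
R\le(2/\beta+cH)\,D+2\beta K\Gamma+B\sqrt{KL}.
\end{equation}
In particular,
\begin{align}
R&=\cO\bigl(B\sqrt{DHK\iota}+HD+K\sqrt{DHB\eps}\bigr)
&&\text{for }\beta=\sqrt{D/(K\Gamma)},\label{eq:tuned}\\
R&=\cO\bigl(D\sqrt K+HD+HB^2\iota\sqrt K+HBK^{3/2}\eps\bigr)
&&\text{for }\beta=2/\sqrt K.\label{eq:untuned}
\end{align}
\end{thm}

The proof is in Appendix~\ref{app:thm}. The choice of $\beta$ in
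\eqref{eq:untuned} is that of \cite{GAW} and needs no knowledge of $D$ or
$\eps$. For $\Reg_{\rm ind}$ and $\eps=0$, it gives \eqref{eq:claim} with
$\iota$ in place of $\sqrt\iota$. In the same case, \eqref{eq:tuned} gives
\eqref{eq:claim} itself whenever $d\le HB^2$ or $d\ge HB^2\iota$. The last term
of \eqref{eq:tuned} is absorbed by the first when $\eps\le B\iota/K$.

\subsection{Comparison with the Stated Bound}

Theorem~\ref{thm:main} changes the algorithm, the dependence on $\iota$ and the
dependence on $\eps$. The next three results show that each of these has to
change. All use one agent, a fixed initial state, known rewards, and the
$\chi^2$ uncertainty set of radius $1/4$. They satisfy
Assumptions \ref{a:comp}--\ref{a:bdd}. Agents with one action and zero reward
may be added. The proofs are in Appendix~\ref{app:lower}.

\begin{prop}[RoMEX-$\phi$ has linear regret]\label{prop:greedy}
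There is an instance with three states, two actions, $H=B=2$, $|\cF|=2$,
$|\cG|=1$, $d=1$ and $\eps=0$ with the following property. For every $K$, every
$\beta$ and every tie-breaking rule, RoMEX-$\phi$ has $\Reg(K)\ge(K-1)/4$ with
probability at least $1/2$.
\end{prop}

For $\delta=1/4$, \eqref{eq:claim} would give $\cO(\sqrt{K\log K})$ here. The
instance satisfies the hypotheses of \cite{GAW} even when they are imposed for
all randomized policies and all $c>0$. It therefore refutes
\cite[Theorem 1]{GAW} under either reading. The next two results use
Assumption~\ref{a:comp} and Definition~\ref{def:madc} as we have stated them,
and take $\delta=1/20$.

\begin{prop}[The product $d\iota$ is needed]\label{prop:product}
Let $A\ge8$ be even and $K=A^3/4$. There are classes $\cF,\cG$ and a family of
instances, with $\Pi$ the class of all deterministic policies, such that $H=3$,
$B=1$, $\eps=0$, $d=\cO(A\log A)$ and $\iota=\cO(A^2\log A)$. Every learner has
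$\Reg(K)\ge K/64$ with probability at least $1/16$ on one of these instances.
\end{prop}

Here \eqref{eq:claim} would give $\cO(A^{5/2}\log A)=o(K)$. On the other hand,
$\sqrt{dK\iota}=\cO(K\log K)$, so \eqref{eq:tuned} is tight on this family up
to a factor $\log K$.

\begin{prop}[The dual error accumulates]\label{prop:dual}
For every $K\ge2$ there are classes $\cF,\cG$ and a family of instances with
$H=3$, $B=1$, $|\Pi|=2$, $\eps=1/4$ and $d,\iota=\cO(\log K)$. Every learner has
$\Reg(K)\ge K/64$ with probability at least $1/4$ on one of these instances.
\end{prop}

Here \eqref{eq:claim} would give $\cO(\sqrt K\log K)$.

\section{Conclusion}

Completeness, dual realizability and a small robust decoupling coefficient do
suffice for $\sqrt K$ regret in general-sum DRMGs, once the payoff is
optimistic and the dual function is chosen by sign. We have not shown that the
exponent of $\eps$ in \eqref{eq:tuned} is optimal, or that $\sum_id_i$ is needed
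for $\Reg$. We also do not address the separate total variation theorem of
\cite{GAW}, whose bound contains a coverage constant.

\appendix

\section{Proof of Lemma \ref{lem:main}}\label{app:lemma}

Fix $(i,h,k,\pi,f,v,g,g')$, and put $u=f_h$, $w=u-v$ and
$\xi=u-\cT_{i,h}^\pi f_{h+1}$. Let $\E_j$ denote expectation given everything
up to and including the draw of $\pi^j$, so that $z_h^j\sim\mu_h^j$ under
$\E_j$. Functions of $z$ are evaluated at $z_h^j$, and sums run over $j<k$.

\paragraph{Step 1: The mean.}
We have $X_j=2w(u-Y_j)-w^2$. With $w_\pm=\max(\pm w,0)$, the definition of
$Y_j$ gives
\begin{equation}\label{eq:mean}
\E_jX_j=\E_j\bigl[2w\xi-w^2+2w_+\Delta_g-2w_-\Delta_{g'}\bigr].
\end{equation}

\paragraph{Step 2: Concentration.}
This is the usual Freedman-type estimate \cite{Freedman}. Since $|Y_j|\le2B$
and $|w|\le2B$, we have $|X_j|=|w|\,|u+v-2Y_j|\le6B|w|\le12B^2$. Take
$\eta=1/(72B^2)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
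\[
\E_je^{\pm\eta X_j}\le\exp\bigl(\pm\eta\,\E_jX_j+\tfrac\eta2\,\E_jw^2\bigr).
\]
So $\exp\bigl(\eta\sum[\pm(X_j-\E_jX_j)-\frac12\E_jw^2]\bigr)$ has mean at most
one. By Markov's inequality,
\begin{equation}\label{eq:conc}
\Bigl|\sum(X_j-\E_jX_j)\Bigr|\le\frac12\sum\E_jw^2+72B^2L
\end{equation}
except with probability $2e^{-L}$. There are at most
$mHK|\Pi||\cF|^2|\cG|^2$ tuples. With probability at least $1-\delta/2$,
\eqref{eq:conc} therefore holds for all of them, and we may choose $v,g,g'$
after seeing the data.

\paragraph{Step 3: The two bounds.}
By Assumption~\ref{a:dual}, some $g^\star\in\cG_{i,h}$ satisfies
$\sum\E_j\Delta_{g^\star}\le K\eps$.

For (a), take $v=\cT_{i,h}^\pi f_{h+1}$, which Assumption~\ref{a:comp} allows.
Then $w=\xi$. Whatever $g$ is, take $g'=g^\star$. The term $2w_+\Delta_g$ in
\eqref{eq:mean} is nonnegative by \eqref{eq:weak}, so \eqref{eq:conc} gives
\[
\sum X_j\ge\frac12\sum\E_j\xi^2-4BK\eps-72B^2L .
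\]

For (b), backward induction with Assumption~\ref{a:comp} shows that
$Q_i^\pi\in\cF_i$. For $f=Q_i^\pi$ we have $\xi=0$. Whatever $v$ is, take
$g=g^\star$. For every $g'$ the term $-2w_-\Delta_{g'}$ is nonpositive by
\eqref{eq:weak}, so
\[
\sum X_j\le-\frac12\sum\E_jw^2+4BK\eps+72B^2L .
\]
Summing over $h$ proves both claims.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}

Put $Z_{i,k}(\pi)=\bigl(U_i^k(\pi)-V_i^\pi(s_1^k)\bigr)_+$. This lies in
$[0,B]$, because $\cK_i^k\ge0$ and $V_i^\pi\ge0$. We bound
$\sum_k\Gap_{i_k,k}$ for $m+1$ sequences of agents $(i_k)$: the $m$ constant
sequences, and $i_k\in\arg\max_i\Gap_{i,k}$. In each case $i_k$ is determined
before $\pi^k$ is drawn.

\paragraph{Step 1: Optimism.}
On the event of Lemma~\ref{lem:main}, taking $f=Q_i^\pi$ gives
$V_i^\pi(s_1^k)\le U_i^k(\pi)+\beta\Gamma$ for every $\pi$. No deviation in
$\Psi_i$ raises the expectation of $U_i^k$ under the equilibrium $p^k$. Hence
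\begin{equation}\label{eq:s1}
\Gap_{i,k}\le\beta\Gamma+\E_{\pi\sim p^k}Z_{i,k}(\pi).
\end{equation}

\paragraph{Step 2: Passing to the sampled policy.}
The Azuma--Hoeffding inequality \cite{Hoeffding} says that a sum of $K$
martingale differences, each lying in an interval of length $B$ given the past,
exceeds $t$ with probability at most $e^{-2t^2/(KB^2)}$. Thus, for all $m+1$
sequences,
\begin{equation}\label{eq:s2}
\sum_k\E_{\pi\sim p^k}Z_{i_k,k}(\pi)\le\sum_kZ_{i_k,k}(\pi^k)+B\sqrt{KL},
\end{equation}
except with probability $(m+1)e^{-2L}\le\delta/2$.

\paragraph{Step 3: Decoupling.}
Fix $i$, and let $J_i=\{k:i_k=i,\ Z_{i,k}(\pi^k)>0\}$. For $k\in J_i$, let
$f^k$ attain the maximum in $U_i^k(\pi^k)$. For other $k$, let
$f^k=Q_i^{\pi^k}$. Define
\[
M_k=V_1^{\pi^k,f^k}(s_1^k)-V_i^{\pi^k}(s_1^k)-\frac\beta2\sum_{j<k}e_i^j(f^k,\pi^k).
\]
For $k\notin J_i$ we have $M_k=0$. For $k\in J_i$, Lemma~\ref{lem:main}(a)
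gives $Z_{i,k}(\pi^k)\le M_k+\beta\Gamma$. By \eqref{eq:madc} with
$\alpha=2/\beta$,
\[
\sum_{k:\,i_k=i}Z_{i,k}(\pi^k)\le\sum_{k=1}^KM_k+\beta\Gamma|J_i|
\le(2/\beta+cH)\,d_i+\beta\Gamma|J_i| .
\]
Sum this over the agents that occur in $(i_k)$, using $\sum_i|J_i|\le K$.
Together with \eqref{eq:s1} and \eqref{eq:s2}, this proves \eqref{eq:main}.
Substituting the two values of $\beta$ gives \eqref{eq:tuned} and
\eqref{eq:untuned}.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}

Nothing in this appendix is needed for Theorem~\ref{thm:main}. We omit the
agent index and write $\xi_h=f_h-\cT_h^\pi f_{h+1}$.

\subsection{Dual Calculations}

For $\phi(t)=(t-1)^2$ we have $\phi^\star(x)=(1+x/2)_+^2-1$. With $\sigma=1/4$,
\begin{equation}\label{eq:chi}
-\ell(V;\lambda,\nu)=V-\frac\lambda4-\frac{(V-\nu)^2}{4\lambda}
\qquad\text{when }V\le\nu+2\lambda .
\end{equation}
On the whole line, $-\ell$ is nondecreasing in $V$ and at most $V$. Hence
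$|\ell|\le1$ whenever $V\in[0,1]$ and $0\le\nu\le2\lambda\le1$. This covers
every dual value used below. Also $\ell(V;0,0)=0$ for $V\ge0$, so $(0,0)$ is an
exact dual solution when the next value is surely zero. If $\lambda>0$ is
required, replace $(0,0)$ by $(\lambda_0,0)$ with $\lambda_0$ arbitrarily
small. This adds at most $\lambda_0$ to $\eps$ and changes nothing else in the
arguments.

Suppose $V$ has nominal mean $M$ and standard deviation $\tau>0$, and
$V\le M+2\tau$. Then
\begin{equation}\label{eq:sd}
\text{the worst-case mean is }M-\tau/2,\text{ and }(\lambda,\nu)=(\tau,M)
\text{ is an exact dual solution.}
\end{equation}
Indeed, the density $1-(V-M)/(2\tau)$ is feasible and gives this mean. By
\eqref{eq:chi}, $-\E\,\ell(V;\tau,M)$ has the same value, and \eqref{eq:weak}
completes the proof. In particular, a fair coin on $\{0,1\}$ has worst-case
mean $1/4$, dual solution $(\frac12,\frac12)$, and
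$-\ell(V;\frac12,\frac12)=V-\frac14$.

\subsection{Proof of Proposition \ref{prop:greedy}}

\paragraph{Step 1: The instance.}
The states are $s_1,o_0,o_1$, the actions are $a,b$, and $\Pi$ consists of all
deterministic policies. Every transition is uniform on $\{o_0,o_1\}$. At both
stages the rewards are
\[
r(s_1,a)=0,\qquad r(s_1,b)=\tfrac14,\qquad r(o_t,\cdot)=t .
\]
For every policy, $Q_2=r$ and $Q_1=r+\frac14$. So $a$ has value $\frac14$ and
$b$ has value $\frac12$. Let $f^-$ equal $Q_1$ except that $f^-(s_1,b)=0$. Take
\[
\cF_1=\{Q_1,f^-\},\quad \cF_2=\{r\},\quad
\cG_1=\{(\tfrac12,\tfrac12)\},\quad \cG_2=\{(0,0)\}.
\]
Completeness holds, the dual functions are exact, and $B=2$ is valid. No
hypothesis overestimates a value, so the left side of \eqref{eq:madc} is
nonpositive and $d=1$.

\paragraph{Step 2: The run.}
The classes $\cF_2$ and $\cG$ are singletons, and $\hat f_1$ is a least-squares
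minimizer. The penalty of RoMEX-$\phi$ is therefore zero. A policy starting
with $a$ has payoff $\frac14$, and one starting with $b$ has payoff $0$ or
$\frac12$. With one agent, the oracle's distribution is supported on policies
of maximal payoff. These all have the same first action.

A transition from $(s_1,b)$ to $o_t$ has target $\frac14+t-\frac14=t$. With
probability at least $1/2$, either $b$ is never played at $s_1$, or its first
play leads to $o_0$. In the second case $f^-$ becomes the unique least-squares
fit for every policy, since $f^-$ and $Q_1$ agree at $(s_1,a)$. Then $b$ has
payoff $0$ and is not played at $s_1$ again. In both cases at least $K-1$
episodes have gap $\frac14$.\qed

\subsection{A Decoupling Inequality}

Let $a_1,\dots,a_K\in[A]$ and $\xi^1,\dots,\xi^K:[A]\to[-1,1]$. For every
$\alpha>0$,
\begin{equation}\label{eq:count}
2\sum_k|\xi^k(a_k)|\le\frac1\alpha\sum_k\sum_{j<k}\xi^k(a_j)^2
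+\alpha A(1+\log K)+2A .
\end{equation}
To see this, let $N_k=|\{j<k:a_j=a_k\}|$. At most $A$ indices have $N_k=0$. For
the others, $2|\xi^k(a_k)|\le N_k\xi^k(a_k)^2/\alpha+\alpha/N_k$, and the sum
of $1/N_k$ is at most $A(1+\log K)$.

In the next two constructions we describe only the states reachable at each
stage. Any other state copies the data of a reachable one.

\subsection{Proof of Proposition \ref{prop:product}}

\paragraph{Step 1: The instances.}
Let $n=A^2$ and let the actions be $[A]$. The unknown parameter is
$\theta\in[A]^n$. From $s_1$, every action leads to each $x\in[n]$ with
probability $1/(2n)$, and to each of two further states $x_+,x_-$ with
probability $1/4$. At stage 2, call $(x,a)$ \emph{winning} if $x=x_+$, or if
$x\in[n]$ and $a=\theta_x$. Let $W_\theta$ be the indicator of winning. A
winning pair moves uniformly to $\{o_0,o_1\}$, and any other pair moves to
$o_0$. The only reward is $r_3(o_t,\cdot)=t$.

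Thus $Q_2=W_\theta/4$. The probability $q_\theta(\pi)$ that a deterministic
policy reaches a winning pair takes one of $n+1$ values in $[\frac14,\frac34]$.
By \eqref{eq:sd},
\[
V^\pi(s_1)=\tfrac14\rho(q_\theta(\pi)),\qquad \rho(q)=q-\tfrac12\sqrt{q(1-q)} .
\]
With $q$ ranging over those $n+1$ values and $\theta'$ over $[A]^n$, take
\begin{align*}
\cF_1&=\{\tfrac14\rho(q)\},&\cF_2&=\{\tfrac14W_{\theta'}\},&\cF_3&=\{r_3\},\\
\cG_1&=\{\tfrac14(\sqrt{q(1-q)},\,q)\},&
\cG_2&=\{\tfrac12(W_{\theta'},W_{\theta'})\},&\cG_3&=\{(0,0)\}.
\end{align*}
The assumptions hold with $B=1$ and $\eps=0$. Since $|\Pi|=A^{3(n+5)}$, we have
$\iota=\cO(n\log A)$.

\paragraph{Step 2: The coefficient.}
On $[\frac14,\frac34]$ we have $|\rho'|\le2$. If $f_2=W_{\theta'}/4$, then
\[
V_1^{\pi,f}(s_1)-V^\pi(s_1)
=\xi_1+\tfrac14\bigl(\rho(q_{\theta'}(\pi))-\rho(q_\theta(\pi))\bigr)
\le2\,\E|\xi_1|+2\,\E|\xi_2|,
\]
where the expectations are under the nominal occupancies of $\pi$. The laws of
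the first two states do not depend on the policy. Apply \eqref{eq:count} at
each such state with $a_k=\pi_h^k(s)$, average over the state, and add the two
stages. This gives $d\le2A(1+\log K)$.

\paragraph{Step 3: The regret.}
Draw $\theta$ uniformly, and fix $x\in[n]$ and $k\le K$. Condition on all
randomness except $\theta_x$, including the stage-2 states and the transition
coins. Consider the run in which no action wins at $x$. List the actions tried
at $x$ before episode $k$, together with $\pi_2^k(x)$. If $\theta_x$ is not on
this list, the true run agrees with this run through the draw of $\pi^k$, and
so $\pi_2^k(x)\ne\theta_x$. The expected length of the list is at most
$1+K/(2n)$. Hence
\[
\Pr\bigl(\pi_2^k(x)=\theta_x\bigr)\le\frac{1+K/(2n)}A=\frac1A+\frac18\le\frac14 .
\]
It follows that $\E\,q_\theta(\pi^k)\le\frac38$ and
$\E\,V^{\pi^k}(s_1)\le\frac3{32}$. The optimal value is
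$\frac14\rho(\frac34)\ge\frac18$. Thus $\E\,\Reg(K)\ge K/32$ for some $\theta$.
Since $\Reg(K)\le K/4$, we have $\Reg(K)\ge K/64$ with probability at least
$1/16$.\qed

\subsection{Proof of Proposition \ref{prop:dual}}

\paragraph{Step 1: The instances.}
Let $n=K^2$. At $s_1$, action $a$ pays $7/32$ and leads to a state $x_0$, while
action $b$ pays zero and leads to a uniform $x\in[n]$. Later actions have no
effect, and $\Pi$ consists of the two constant policies. Stage 2 pays nothing.
State $x_0$ moves to $o_0$, and $x\in[n]$ moves to $o_t$ with $t\sim P_x$. At
stage 3, state $o_t$ pays $t\in\{0,\frac14,1\}$.

Let $P'$ be the point mass at $\frac14$, and let $P''$ be uniform on $\{0,1\}$.
Both have worst-case mean $\frac14$. Their average $\bar P$ has mean and
standard deviation $\frac38$, so its worst-case mean is $\frac3{16}$ by
\eqref{eq:sd}. In model I, every $P_x$ equals $\bar P$. In model II, the $P_x$
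are drawn once, independently and uniformly from $\{P',P''\}$. The true action
values are $Q^\gamma$, with $\gamma=\frac3{16}$ in model I and $\gamma=\frac14$
in model II, where
\[
Q_3^\gamma=r_3,\qquad Q_2^\gamma(x,\cdot)=\gamma\,\mathbf 1\{x\in[n]\},\qquad
Q_1^\gamma(s_1,a)=\tfrac7{32},\qquad Q_1^\gamma(s_1,b)=\gamma .
\]
Take $\cF_h=\{Q_h^{3/16},Q_h^{1/4}\}$ and $\cG_h=\{(0,0)\}$. The assumptions
hold with $B=1$ and $\eps=\frac14$. Along any trajectory, $\xi_1$ and $\xi_2$
depend only on the first action, and the prediction error is $\xi_1+\xi_2$.
Applying \eqref{eq:count} twice with $A=2$ gives $d\le4(1+\log K)$.

\paragraph{Step 2: The regret.}
Draw in advance the state in $[n]$ that each episode would visit. These $K$
states are distinct with probability at least $1-\binom K2/n\ge\frac12$. On
that event the outcomes at these states are independent draws from $\bar P$ in
both models, so the two runs can be coupled to coincide. The gap in episode $k$
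is $p^k(b)/32$ in model I and $p^k(a)/32$ in model II. The two regrets then sum
to $K/32$. Hence, in one of the models, $\Reg(K)\ge K/64$ with probability at
least $\frac14$. If it is model II, the same holds for some fixed choice of
$(P_x)$.\qed

\end{document}
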